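# Three Branches Can Force Self-Iteration: Conditional Depth Lower Bounds for In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-iterating model runs a solver on its context before it predicts. We ask whether a large feed-forward model can always do as well. Call a learner *shallow* if it is a circuit of polynomial size and polylogarithmic depth. This covers Transformers with polylogarithmically many layers, ridge heads and short runs of gradient descent.

For the two-branch relation $|u^\top k|$ in dimension $d$, shallow learners suffice. On every whitened base, with bounded labels and task norm, one comes within any constant of the error floor from $O(d\log^2d)$ examples. Our main result is that this fails for the three-branch cubic $\mathrm{He}_3$, assuming the noisy XOR conjecture and $\mathsf P\not\subset\mathsf{NC}/\mathrm{poly}$. We construct a base, with arbitrarily small constant noise, on which a simple inversion loop learns every Boolean task from $O(d\log^2d)$ examples. On a uniformly random task, no shallow learner beats the constant predictor by a constant margin with $d^{3/2-\varepsilon}$ examples. For a periodic relation on banded Gaussian keys with a known phase, and with learning with errors in place of noisy XOR, shallow learners fail at every polynomial context length. There the lifted inner loop, run with a large multiplier leak, learns from $d^{1+\varepsilon}$ examples.

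## 1 Introduction

Test-time training fits a small model to the context inside the forward pass (Sun et al., 2024). Anonymous (2026) proposes running a full iterative solver there, and argues that on multi-branch relations it achieves what gradient updates, closed-form heads and extra layers cannot. That paper proves a lower bound for fixed features. Its evidence against extra layers is experimental, so a larger or better-trained network might close the gap.

Self-iteration costs sequential time, which more hardware does not reduce. We therefore ask whether there is a relation $y\approx g(u^\top k)$ that a loop learns from independent examples and that no shallow model learns, whatever its architecture and pretraining.

**Three answers.** We treat the two relations of Anonymous (2026), the absolute difference and the cubic, and a periodic version of the first. Table 1 lists the results. The two original relations behave differently: one never needs a long iteration to reach constant accuracy, and the other can.

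Table 1: Summary. "Fail" means that no constant improvement over the constant predictor is possible on a uniformly random task.

| Relation | Base | Iterating learner | Shallow learners | Assumptions |
|---|---|---|---|---|
| Two branches, bounded (Proposition 1) | every whitened base | not needed | succeed with $O(d\log^2d)$ examples | none |
| Cubic (Theorem 2) | constructed, sparse | $O(d\log^2d)$ examples | fail with $d^{3/2-\varepsilon}$ | noisy XOR, $\mathsf P\not\subset\mathsf{NC}/\mathrm{poly}$ |
| Periodic (Theorem 3) | banded Gaussian | $d^{1+\varepsilon}$ examples | fail with any $d^{O(1)}$ | LWE, $\mathsf P\not\subset\mathsf{NC}/\mathrm{poly}$ |

**Why branches matter.** When $g$ has several branches, different tasks can explain the same examples. We draw keys so that exponentially many tasks $u(x)$, one for each input $x$ of a circuit, explain almost all of the context. A few remaining labels select $x$, and the label of the query reveals the circuit's output. To an efficient observer the context looks like an ordinary one with a uniformly random task. Any learner that predicts well therefore evaluates the circuit, and it does so in its own depth.

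## 2 Setting

**Bases, tasks and error.** A *base* is a distribution of keys $k\in\mathbb R^d$. It does not depend on the task $u\in\mathbb R^d$. A context consists of $n$ independent examples $(k_i,y_i)$, and the query is one more. NMSE is mean squared error divided by $\mathrm{Var}(y)$, so the best constant has NMSE 1. The *floor* is the NMSE of $\mathbb E[y\mid k,u]$. As in Anonymous (2026), $\nu$ is the fraction of the attribute's variance that is not linearly decodable from the key.

**Shallow learners.** A *learner of depth* $\Delta(d)$ is a family of polynomial-size threshold circuits of that depth, mapping a context and a query key to a prediction. The family is non-uniform, so it may come from unlimited pretraining on the base. Real numbers are read to polynomially many bits, and we suppress the exponentially small errors of sampling at finite precision.

A learner is *shallow* if $\Delta=\mathrm{polylog}\,d$. Shallow learners include:

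- Transformers of polynomial width with polylogarithmically many layers (Merrill & Sabharwal, 2023);
- ridge and kernel heads on shallowly computed features, since matrix inversion is shallow (Csanky, 1976);
- linear recurrences over the context;
- polylogarithmically many gradient steps on any of these.

A learner *has an edge* if its NMSE, averaged over the task, is at most $1-\varepsilon_0$ for some constant $\varepsilon_0>0$ and all large dimensions in the family.

**The lifted inner loop.** Let $K$ be the matrix of keys. With unit penalty, local losses $\ell_i$, leak $v$ and ridge $\mu$, the loop of Anonymous (2026) is

$$
\begin{aligned}
s_i&\leftarrow\arg\min_s\ \ell_i(s)+\tfrac12(s-k_i^\top w+\lambda_i)^2,\\
\lambda&\leftarrow(\lambda+s-Kw)/(1+v),\\
w&\leftarrow(K^\top K+\mu I)^{-1}K^\top(s+\lambda).
\end{aligned}\tag{1}
$$

**Assumptions.** The *advantage* of a test is the difference between its acceptance probabilities on two distributions. Each lower bound uses one of the following conjectures.

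*(XOR)* Fix any $r\ge3$, $\eta'\in(0,\frac12)$ and $\delta>0$. Let $z\in\mathbb F_2^m$ be uniform. A sample is $(J,z_J+\mathrm{Ber}(\eta'))$, where $J$ is uniform in $[m]^r$ and $z_J=\sum_{j\in J}z_j$. For all large $m$, polynomial-size circuits have advantage below $\frac12$ in distinguishing $m^{r/2-\delta}$ such samples from samples with uniform last bits.

*(LWE)* Fix any $c>0$. Let $z\in\{0,1\}^m$ be uniform. A sample is $(a,\langle a,z\rangle+\chi\bmod1)$, where $a$ is uniform in $(\mathbb R/\mathbb Z)^m$ and $\chi\sim\mathcal N(0,m^{-2c})$. Polynomial-size circuits have advantage $m^{-\omega(1)}$ in distinguishing polynomially many such samples from uniform ones.

The first is the usual conjecture on sparse noisy parities (Feige, 2002; Alekhnovich, 2003). Its exponent matches statistical-query and sum-of-squares lower bounds (Feldman et al., 2015; Kothari et al., 2017). The second is the binary-secret form of learning with errors with inverse-polynomial noise (Regev, 2009; Brakerski et al., 2013; Gupte et al., 2022). Neither mentions depth.

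## 3 Two branches: layers suffice on every base

**Proposition 1 (Two branches).** Fix $B\ge1$, $\varepsilon\in(0,1)$ and a nondecreasing 1-Lipschitz $F:[0,\infty)\to[0,B]$. There is a shallow learner with the following property. Suppose $\mathbb E kk^\top=I$, $\|u\|\le B$, $y\in[0,B]$ and $\mathbb E[y\mid k]=F(|u^\top k|)$. Then $n=O((B^2/\varepsilon)^4d\log^2d)$ examples give
$$\mathbb E\big(\hat y_q-F(|u^\top k_q|)\big)^2\le\varepsilon .$$

A key projection can whiten any base with finite second moments. The pair relation $y=|u^\top(k_a-k_b)+e|$ of Anonymous (2026), with its Gaussian attribute and independent Gaussian residual, fits the proposition once labels are clipped at $B=O(\sqrt{\log(1/\varepsilon)})$. Its floor can therefore be approached in polylogarithmic depth. The proof combines standard tools (Appendix A.1).

## 4 Three branches: a base on which iteration is necessary

**The relation.** Let $g(s)=s^3-3s$, let $u\in\{\pm1\}^d$, and let
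$$y=g(\zeta\,u^\top k),$$
where $\zeta$ is an independent sign equal to $-1$ with probability $\eta$. The attribute $\zeta u^\top k$ has undecodable fraction $\nu=4\eta(1-\eta)$.

Put $h=\sqrt{3/7}$ and $y_0=18h/7$. Direct substitution gives
$$g^{-1}(y_0)=\{3h,-h,-2h\},\qquad g^{-1}(-y_0)=\{-3h,h,2h\}.\tag{2}$$
In particular $g(h(t_1+t_2+t_3))=y_0t_1t_2t_3$ for all signs $t_1,t_2,t_3$.

**The base.** Take integers $m,r$ and a directed acyclic graph with a distinguished sink $o$. Every node $v$ that is not a source has two distinct parents $v',v''$. The coordinates are the pairs $(v,J)$, where $J$ is a tuple over $[m]$ of length between 1 and $r$.

A key is $h\sum_a\pm e_a$, with independent uniform signs, summed over a random *row* of coordinates. With probability $1-1/\log d$ the row is *free*: it consists of $(o,J_1),(o,J_2),(o,J_3)$ with independent uniform $J_i\in[m]^r$. Otherwise the row consists of a uniformly random coordinate $(v,J)$, its *head*, together with the following *tails*.

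- *Product row:* if $J=(J^-,j)$ has length at least 2, the tails are $(v,J^-)$ and $(v,j)$.
- *Gate row:* if $J$ has length 1 and $v$ is not a source, the tails are $(v',J')$ and $(v'',J'')$, with independent uniform $J',J''\in[m]^r$.
- *Source row:* if $J$ has length 1 and $v$ is a source, there are no tails.

The key determines whether the row has a head, and which coordinate it is. Labels are $\pm y_0$ with mean zero, and the floor equals $\nu$.

**The local loop.** We use a variant of (1) without multipliers, in which each coordinate is fitted only to the examples it heads. Start from $w=0$. In each iteration, for every example $i$ with a head $a$, compute
$$\bar s_i=k_i^\top w-k_{ia}w_a,\qquad s_i=\text{a point of }g^{-1}(y_i)\text{ nearest to }\bar s_i .$$
Then round the one-dimensional least-squares fit:
$$w_a\leftarrow\operatorname{sign}\sum_{i\text{ with head }a}k_{ia}(s_i-\bar s_i).\tag{3}$$

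**Theorem 2 (Three branches).** Fix $\eta,\varepsilon\in(0,\frac12)$ and assume (XOR). There is a family of bases of the above form, with $d\to\infty$, for which the following hold.

(a) For every $u\in\{\pm1\}^d$ and $n\ge C_\eta d\log^2d$, with probability at least $1-1/d$ the local loop has $w=u$ after $d^\varepsilon$ iterations. Its readout $(1-2\eta)g(k_q^\top w)$ then attains the floor $\nu$.

(b) Suppose a learner of depth $\Delta(d)$ has an edge for uniform $u$ and some $n\le d^{3/2-\varepsilon}$. Then every language in $\mathsf P$ has, on inputs of length $\ell$, polynomial-size threshold circuits of depth $\Delta(\ell^{O(1)})+O(1)$.

Consequently, for $C_\eta d\log^2d\le n\le d^{3/2-\varepsilon}$, a shallow learner with an edge exists if and only if $\mathsf P\subset\mathsf{NC}/\mathrm{poly}$.

The "if" direction holds because the loop runs in polynomial time. So the assumption $\mathsf P\not\subset\mathsf{NC}/\mathrm{poly}$ is necessary for the separation.

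The base meets both representation requirements of Anonymous (2026). Its noise ratio $\nu$ is as small as desired, and the context identifies the task exactly. The obstacle for shallow learners is their depth. Proofs are in Appendices A.2–A.4.

## 5 Many branches: no polynomial context replaces iteration

For a cubic link, least squares on all cubic monomials is shallow and eventually succeeds as the context grows. For a periodic link the separation persists at every polynomial length. It also holds for the loop (1) itself, on a base that is not built from a circuit.

**The relation and the base.** Let $g(s)=\operatorname{dist}(s,\mathbb Z)$, the absolute difference along a circular attribute. Split $d=mL$ coordinates into $L$ blocks of size $m$, and put $\gamma=\log d$. A key is
$$k=e_{t,j}+\xi .$$
Its head $(t,j)$ is uniform. The vector $\xi$ has independent $\mathcal N(0,\gamma^2)$ entries on block $t-1$ and vanishes elsewhere, with $\xi=0$ if $t=1$.

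Each example, including the query, comes with a known uniform phase $\phi\in[0,1)$. The label is
$$y=g(\phi+u^\top k+e),\qquad e\sim\mathcal N(0,\sigma^2).$$
It is uniform on $[0,\frac12]$, and the floor is at most $48\sigma^2$. The local loss is $\ell_i(s)=(g(\phi_i+s)-y_i)^2$. Write $g_\omega(x)=\mathbb E g(x+\omega Z)$ for a standard Gaussian $Z$.

**Theorem 3 (Many branches).** Fix $\sigma\in(0,\frac1{50}]$ and $a\in(0,1]$, and let $m=\lceil L^a\rceil$ with $L\to\infty$. There is an absolute constant $C_0$ for which the following hold.

(a) Let $u\in[-\frac14,\frac14]^d$ be arbitrary and let $n=dm^{C_0}$. Run (1) from $w=0$, $\lambda=0$, with $\mu=m^{-3}n/d$ and any $v\ge m^{20}$. With probability at least $1-1/d$, every iterate after the first $O(d\log^3d)$ satisfies $\|w-u\|_\infty\le m^{-2}$. The readout $g_\sigma(\phi_q+k_q^\top w)$ then has NMSE within $96/m^2$ of the floor.

(b) Assume (LWE). Suppose a learner of depth $\Delta(d)$ has an edge for uniform $u\in\{\pm\frac14\}^d$ and some $n\le d^{O(1)}$. Then every layered NAND circuit of width at most $\sqrt m/3$ and depth at most $L/\log d$ is computed by a threshold circuit of size $d^{O(1)}$ and depth $\Delta(d)+O(1)$. In particular, a shallow learner with an edge implies $\mathsf P\subset\mathsf{NC}/\mathrm{poly}$.

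For small $a$ we have $n\le d^{1+\varepsilon}$. Suppose in addition that some family of such circuits needs depth $L^{1-o(1)}$, as is commonly assumed of iterated hash functions. Then every learner with an edge needs depth $d^{1-\varepsilon}$, so the iteration count in (a) is close to optimal. Proofs are in Appendices A.5–A.6.

## 6 Related work

**Depth in sequence models.** Merrill & Sabharwal (2023) and Sanford et al. (2024) derive limits of Transformers from parallel complexity, for worst-case reasoning problems. Moitra et al. (2020) prove $\mathsf{NC}^1$-hardness of an average-case inference problem on trees. For in-context single-index learning, error floors are known for particular architectures, including fixed features (Anonymous, 2026) and linear attention (Letey et al., 2026). Theorems 2 and 3 apply to every shallow architecture, at the price of complexity assumptions.

**Parallel learning.** Vitter & Lin (1992) give hardness results for parallel learners that must output a hypothesis of a prescribed form. Long & Servedio (2013) and Karbasi & Larsen (2024) bound the parallelism of boosting. Song et al. (2021) show that a noisy periodic neuron with isotropic Gaussian inputs is hard for all efficient learners under lattice assumptions. Our problems have efficient learners, and we place no restriction on the form of the prediction.

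**Garbling and timed cryptography.** Our reductions are garbled circuits (Yao, 1986) with hidden offsets, in the spirit of Kolesnikov & Schneider (2008). The closest earlier idea is due to Bitansky et al. (2016), who use garbling to turn worst-case sequential computations into time-lock puzzles. Such a puzzle could be stored in a task, but the prior would then be cryptographic and the learner a decryption routine. Here the garbled circuit must look like independent examples of a uniformly random task, and a regression loop must evaluate it. Goldwasser et al. (2022) hide lattice structure in Gaussian vectors for a different purpose. Lai & Malavolta (2023) proposed a sequentiality assumption for iterated lattice hashing, and Peikert & Tang (2024) broke the version underlying their proof of sequential work. We use no lattice-specific sequentiality assumption.

**Algorithms.** Decoding that advances from a seeded boundary is the mechanism of spatial coupling (Kudekar et al., 2011). Proposition 1 combines the lift of Candès et al. (2013), the update of Kakade et al. (2011) and matrix exponentiated gradient (Tsuda et al., 2005). Lemma 5 uses probabilistic polynomials in the sense of Razborov (1987).

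## 7 Scope and conclusion

The lower bounds are conditional, need nonzero noise, and concern specific bases. They say nothing about isotropic Gaussian keys. The cubic base is built from a circuit, and its learner is a local variant of (1). In Theorem 3 the leak is large, so (1) behaves as preconditioned gradient descent. The results therefore separate long iteration from shallow computation. They do not separate the lifted loop from other long iterations, such as many gradient steps or a long chain of thought.

Within this scope, the claim that layers cannot replace self-iteration is true for the cubic and periodic relations. It is false for the two-branch relation at constant accuracy, once polylogarithmic factors in depth and context length are allowed.

## A Proofs

Symbols introduced in a subsection are local to it. Dimensions are assumed large throughout.

### A.1 Proposition 1

Put $\delta=\varepsilon/(4B^2)$. Replace every key with $\|k\|^2>d/\delta$ by zero. By Markov's inequality this happens with probability at most $\delta$. Append a zero coordinate to all keys, so that $W^\star=uu^\top\oplus(B^2-\|u\|^2)$ has trace $B^2$.

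Split the context into $T$ batches of size $\lceil(d/\delta)\log(d+1)\rceil$. For $t=1,\dots,T$ set
$$W_t=B^2\frac{\exp(-\beta\sum_{t'<t}G_{t'})}{\operatorname{tr}\exp(-\beta\sum_{t'<t}G_{t'})},\qquad H_t(k)=F\big(\sqrt{k^\top W_tk}\big),$$
where $G_t$ is the mean of $(H_t(k)-y)kk^\top$ over batch $t$. Predict $T^{-1}\sum_tH_t(k_q)$.

For arbitrary symmetric matrices $G_t$, the regret bound for this update (Kakade et al., 2012) is
$$\sum_t\langle G_t,W_t-W^\star\rangle\le B^2\Big(\frac{\log(d+1)}\beta+\beta\sum_t\|G_t\|^2\Big).$$
We have $\|G_t\|\le B\|\hat\Sigma_t\|$, where $\hat\Sigma_t$ is the batch second-moment matrix. The matrix Chernoff bound (Tropp, 2012) gives $\Pr(\|\hat\Sigma_t\|\ge x)\le(d+1)(\mathrm e/x)^{x\log(d+1)}$ for $x\ge\mathrm e$. Hence $\mathbb E\|G_t\|^2=O(B^2)$. With $\beta=B^{-1}\sqrt{\log(d+1)/T}$, the expected average regret is $O(B^3\sqrt{\log d/T})$.

For a retained key put $Q=k^\top W_tk$, $Q^\star=(u^\top k)^2$ and $H^\star=F(\sqrt{Q^\star})$. Monotonicity and $|H_t-H^\star|\le|Q-Q^\star|^{1/2}$ give
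$$(H_t-H^\star)(Q-Q^\star)\ge|H_t-H^\star|^3 .$$
Batch $t$ is independent of $W_t$, so $\mathbb E\langle G_t,W_t-W^\star\rangle\ge\mathbb E[|H_t-H^\star|^3\mathbf 1_{\text{retained}}]$. By Jensen's inequality the squared error is at most $O(B^2(\log d/T)^{1/3})+B^2\delta$. This is at most $\varepsilon/2$ for a suitable $T=O((B^2/\varepsilon)^3\log d)$.

Each round consists of sums, a table lookup for $F$, and the exponential of a matrix of polynomial norm. A Taylor polynomial computes the last in polylogarithmic depth. Inverse-polynomial accuracy suffices, and rounding errors do not compound because the regret bound holds for arbitrary $G_t$. ∎

### A.2 From learners to circuits

In both lower bounds the centered query label $Y_q=y_q-\mathbb Ey$ satisfies $|Y_q|\le B$ and $\mathbb EY_q^2\ge B^2/3$ for a constant $B$.

An *encoding* of a circuit $C:\{0,1\}^\ell\to\{0,1\}$, with $\ell\le d$, is a random triple $(\mathcal D(x),k_q,Y)$ with $|Y|\le B$ and two properties. (In Section 5 the query key includes its phase.)

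- **(E1)** Once the randomness is fixed, $k_q$ and $Y$ do not depend on $x$, and each example in the context $\mathcal D(x)$ depends on $O(1)$ bits of $x$.
- **(E2)** For every sequence of inputs $x$, polynomial-size circuits have advantage $o(1)$ in distinguishing $(\mathcal D(x),k_q,(-1)^{C(x)}Y)$ from a true context, query key and centered label.

**Lemma 4.** If $C$ has an encoding and a learner of depth $\Delta$ has an edge, then $C$ is computed by a threshold circuit of size $d^{O(1)}$ and depth $\Delta+O(1)$.

*Proof.* Let $P$ be the centered prediction, clipped to $[-B,B]$. Clipping does not increase the error, so the edge gives $2\mathbb E[PY_q]\ge\varepsilon_0\mathbb EY_q^2$. The product $PY_q$ is bounded and computable in polynomial size. By (E2), for every $x$,
$$(-1)^{C(x)}\,\mathbb E\big[P(\mathcal D(x),k_q)\,Y\big]\ge\varepsilon_0B^2/12 .$$
Take $O(\ell/\varepsilon_0^2)$ independent encodings. By Hoeffding's inequality and a union bound, some choice of their randomness makes $\sum PY$ have sign $(-1)^{C(x)}$ for all $2^\ell$ inputs. Fix that choice. By (E1) the contexts are computed from $x$ in constant depth. The clipping and the final weighted sum also have constant-depth threshold circuits. ∎

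### A.3 Two lemmas for Theorem 2

The first lemma rewrites a circuit so that each step is linear over $\mathbb F_2$, up to a small error whose rate does not depend on the input.

**Lemma 5.** Fix $D\ge1$ and $q=2^{D+1}$. Let $C$ be a NAND circuit with $S$ wires and at least $D+1$ inputs. There is a graph as in Section 4, with $O_D(S^D)$ nodes, and there are maps $f_v:\{0,1\}^\ell\to\mathbb F_2^q$ such that:

1. For a source $v$, the map $f_v$ depends on at most $D$ input bits.
2. $f_o(x)=(C(x),0,\dots,0)$.
3. For every other node $v$, including $o$, and every $z\in\mathbb F_2^q$, there is a distribution of $(\alpha',\alpha'',c)\in\mathbb F_2^q\times\mathbb F_2^q\times\mathbb F_2$ under which, for every $x$,
$$\langle z,f_v(x)\rangle+\langle\alpha',f_{v'}(x)\rangle+\langle\alpha'',f_{v''}(x)\rangle+c\ \sim\ \mathrm{Ber}(1/q).\tag{4}$$

*Proof.* If $\langle z,f_v\rangle$ is a linear function of the parents' vectors, take $\alpha',\alpha''$ to be its coefficients and $c\sim\mathrm{Ber}(1/q)$. Call this the linear case.

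Treat the wires as formal variables in topological order. For each multilinear monomial $M$ of degree at most $D$ we create a node with vector $(M,0,\dots,0)$, proceeding in the order of the last variable. Monomials in the inputs, including the constant 1, are sources.

Any other monomial is $x_tM'$, where $x_t=1+x_ax_b$ is its last variable. It is therefore a function of a set $X$ of $D+1$ earlier wires, after padding $X$ if needed. Collect the $q-1$ monomials of degree at most $D$ in $X$ into one vector, using a chain of nodes that each add one entry. These nodes are in the linear case. The node $v$ for $M$ has the end of the chain as its first parent and any other earlier node as its second.

View $\langle z,f_v\rangle$ as a polynomial on $\mathbb F_2^X$. If its degree is at most $D$, we are in the linear case. Otherwise add to it the indicator of a uniformly random point of $\mathbb F_2^X$. This cancels the unique monomial of degree $D+1$. Let $\alpha'$ be the coefficient vector of the sum, and put $\alpha''=0$, $c=0$. The left side of (4) is then the indicator evaluated at the wire values, which is $\mathrm{Ber}(1/q)$.

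Finally, let $o$ be a new node that copies the node of the output wire. ∎

For $z\in(\mathbb F_2^q)^m$, the *planting oracle* with parameter $\kappa$ answers a request $\alpha\in\mathbb F_2^q$ as follows. With probability $\kappa$ the answer is *void*, and is a uniform tuple in $[m]^r$. Otherwise it is uniform among the tuples $J$ with $z_J=\alpha$. For uniform $z$ such tuples exist for all $\alpha$ except with exponentially small probability, which we ignore.

**Lemma 6.** Assume (XOR), and fix $r\ge3$, $q$ and $\kappa\in(0,1)$. There is $c\in(0,1)$ with the following property. For uniform $z$, a polynomial-size circuit that makes at most $m^{r/2-1}$ requests and sees only the tuples has advantage $O(m^{-c})$ in distinguishing the planting oracle from one that always answers uniformly.

*Proof.* *Small advantage.* Put $N=\lfloor m^{r/2-1/2}\rfloor$ and $c=1/(16r)$. Suppose a test on $N$ XOR samples had advantage $m^{-c}$ for infinitely many $m$. Take an instance on $bm$ variables, with $b=\lceil m^{3c}\rceil$, and split the variables into $b$ blocks of size $m$. Among $2Nb^r\le(bm)^{r/2-1/4}$ samples, each block wholly contains at least $N$ with high probability. These form $b$ independent instances. Since $bm^{-2c}\to\infty$, thresholding the average of the test over them gives advantage $1-o(1)$, contrary to (XOR). So every polynomial-size test has advantage at most $m^{-c}$.

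*Vector values.* Replace the $q$ binary secrets one at a time. This shows that $N$ samples $(J,z_J+e)$, with $e\sim\mathrm{Ber}(\eta')^q$, are within advantage $qm^{-c}$ of uniform.

Let $\pi=(1-\kappa)\delta_0+\kappa\,\mathrm{Unif}(\mathbb F_2^q)$. The signed measure with Fourier coefficients $\hat\pi(s)/(1-2\eta')^{|s|}$ has total mass 1 and tends to $\pi$ as $\eta'\to0$. As $\pi$ has full support, it is a probability measure for a small constant $\eta'$. Adding an independent draw from it changes the noise law to $\pi$ and leaves uniform values uniform.

*Rejection.* To answer a request $\alpha$, read samples until one has value $\alpha$, and return its tuple. Except with probability $O(1/m)$, each request uses $O(\log m)$ samples, so $N$ samples suffice. Uniform values give uniform tuples. True samples give tuples with probability proportional to $(1-\kappa)\mathbf 1\{z_J=\alpha\}+\kappa2^{-q}$.

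By Hoeffding's inequality, except with probability $O(1/m)$ over $z$,
$$\Pr_J(z_J=\alpha)=2^{-q}\sum_{s}(-1)^{\langle s,\alpha\rangle}\Big(\frac1m\sum_j(-1)^{\langle s,z_j\rangle}\Big)^r=2^{-q}+O\big((\log m/m)^{r/2}\big).$$
Each answer is then within $O((\log m/m)^{r/2})$ of the planting oracle's answer in total variation. Summed over all requests this is $o(m^{-c})$. ∎

### A.4 Theorem 2

**Parameters.** Choose $D$ with $1/q\le\eta/2$, and put $\kappa=\eta/2$ and $r=\lceil5/\varepsilon\rceil$. For each $\ell$, let $C$ be a polynomial-size NAND circuit for the circuit value problem on $\ell$-bit instances. Use the graph of Lemma 5, and let $V$ be its number of nodes.

Let $c$ be valid in Lemma 6 for tuple lengths $r$ and $3r$ and parameter $\kappa/2$. Put $m=V^{\lceil2/c\rceil}$. Then $m^r\le d\le2m^{r+1}$ and $d=\ell^{O(1)}$.

**(a)** Consider an example $i$ with head $a$, and suppose $w$ is correct on its tails. Put $t=\zeta_ik_{ia}u_a/h\in\{\pm1\}$. Then $y_i=g(\bar s_i+ht)$ and $\bar s_i\in\{0,\pm2h\}$. By (2), the nearest preimage is
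$$s_i=\begin{cases}\bar s_i&\text{if }\bar s_i=-2ht,\\ \bar s_i+ht&\text{otherwise.}\end{cases}$$
The tail signs are uniform, so the first case has probability at most $\frac14$, independently of $\zeta_i$. The vote $u_ak_{ia}(s_i-\bar s_i)/h^2$ therefore lies in $\{0,\zeta_i\}$ and has mean at least $\frac34(1-2\eta)$.

These votes are defined using the true values of the tails, so they are independent across examples. With $n\ge C_\eta d\log^2d$, Chernoff bounds show that with probability at least $1-1/d$ every coordinate has a positive vote total. On this event, (3) sets a coordinate correctly whenever all its possible tails are correct.

Order the coordinates by node and then by tuple length. There are $rV\le rm\le d^\varepsilon$ levels, and each iteration makes one more level permanently correct.

**(b)** Every language in $\mathsf P$ reduces to circuit value by fixing some input bits. By Lemma 4 it suffices to encode $C$.

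Write $u_a=(-1)^{U_a}$. By (2), an example is determined by its row, its independent signs, and the bit $\sum_{a\in\text{row}}U_a+\mathrm{Ber}(\eta)$. It is enough to generate rows and bits.

*The tasks.* Draw uniform secrets $z_{v,j}\in\mathbb F_2^q$ and uniform mask bits $R_a$. With $z_{v,J}=\sum_{j\in J}z_{v,j}$, define
$$U_{v,J}(x)=R_{v,J}+\langle z_{v,J},f_v(x)\rangle .$$
For each fixed $x$, the vector $U(x)$ is uniform and independent of $z$. Write $\Sigma R$ and $\Sigma U(x)$ for sums over a row.

*The encoding.* Draw the type and head of every row as the base does. Complete the rows as follows, using planting oracles with parameter $\kappa$.

- A source row gets the bit $\Sigma U(x)$, which depends on at most $D$ input bits.
- A product row gets the bit $\Sigma R$. This equals $\Sigma U(x)$ because $z_{v,J}$ is additive in $J$.
- For a gate row with head $(v,j)$, draw $(\alpha',\alpha'',c)$ from Lemma 5 with $z=z_{v,j}$. Obtain $J'$ by requesting $\alpha'$ from the oracle for $z_{v'}$, and $J''$ by requesting $\alpha''$ from the oracle for $z_{v''}$. The bit is $\Sigma R+c$.
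- For a free row, obtain the $3r$-tuple $(J_1,J_2,J_3)$ by requesting $0$ from the oracle for $z_o$. The bit is $\Sigma R$.
- The query is generated as a free row, with request $(1,0,\dots,0)$. Its bit is $\Sigma R$, and its resulting label is $Y$.

If any answer used by a row is void, replace that row's bit by a fresh uniform bit. Finally, add independent noise to each bit, at a rate specified below. Property (E1) holds by construction. A true query is free with probability $1-o(1)$, so in (E2) we may compare with a free query.

*The view from a fixed input.* Fix $x$, and add $C(x)$ to the query bit. If a row has no void answer, its bit before the final noise equals $\Sigma U(x)+e_0$. Here $e_0$ is the left side of (4) for gate rows and is zero for all other rows, including the query.

We may therefore describe every bit before the final noise as
$$\Sigma U(x)+e_0+\tau,$$
where $\tau$ is a fresh uniform bit if some answer is void and $\tau=0$ otherwise. The rate of $e_0+\tau$ depends only on the row type and is at most $1/q+\kappa\le\eta$. Choose the final noise so that the total rate is exactly $\eta$. This description uses $U(x)$ and no longer mentions $R$.

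*Counting requests.* There are at most $n+1=O(m^{3r/2-7/2})$ free rows. The expected number of gate rows is at most $nVm/d=O(m^{r/2-5/2})$. Hence, outside an event of probability $o(1)$ that depends only on types and heads, all oracles stay within the budget of Lemma 6.

*Removing the secrets.* Go through the nodes in topological order, and make the oracle of each node return uniform tuples. We claim each step changes acceptance probabilities by $O(m^{-c})$.

When we reach $v$, its parents' oracles are already uniform. The tails of $v$'s own gate rows thus no longer depend on the requests. By (4), the errors $e_0$ of those rows are $\mathrm{Ber}(1/q)$ whatever $z_v$ is. So $z_v$ now affects the experiment only through its own oracle.

A simulator can sample $U(x)$, the secrets of all later nodes, and all requests to $v$. It must also reproduce the correlation between an answer and $\tau$. Each row makes at most one request to $v$, since parents are distinct. Sample $\tau$ first, together with the void status of the row's other answer if there is one. Given these, the answer from $v$ is void with probability $\kappa$, $1$, or $(\kappa/2)/(1-\kappa/2)$. Each is at least $\kappa/2$. The simulator can therefore use the oracle with parameter $\kappa/2$ and replace its answer by a uniform tuple with the appropriate probability. The sink $o$ receives only requests of length $3r$, and the other nodes only requests of length $r$. Lemma 6 proves the claim.

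The total advantage is $O(Vm^{-c})+o(1)=o(1)$. At the end the rows follow the base, the task $U(x)$ is uniform, and the errors are independent $\mathrm{Ber}(\eta)$ bits. This is the true distribution, so (E2) holds. ∎

### A.5 Theorem 3(a)

We use $\gamma^2\le m$ throughout.

**The update.** The function $g$ is invariant under reflection about each point of $\frac12\mathbb Z$. Given a target $p$, reflecting $\phi_i+s$ into the monotone piece that contains $\phi_i+p$ preserves the loss and does not increase $|s-p|$. On that piece $g$ is affine with slope $\pm1$. The activity step with target $p=k_i^\top w-\lambda_i$ is therefore
$$s_i=p+\tfrac23\psi_i(p),\qquad\psi_i(p)=g'(\phi_i+p)\big(y_i-g(\phi_i+p)\big),$$
with either slope allowed at a kink.

Since $|\psi_i|\le\frac12$, the new multiplier $\lambda^+=\frac23\psi/(1+v)$ satisfies $\|\lambda^+\|_\infty\le m^{-20}$. The new memory is
$$w^+=w+(K^\top K+\mu I)^{-1}\big(K^\top(\tfrac23\psi+\lambda^+-\lambda)-\mu w\big).\tag{5}$$

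**Concentration.** Put $N=n/d$, $\Lambda=d\,\mathbb Ekk^\top$ and $b(w)=d\,\mathbb E[k\,\psi(k^\top w)]$. The matrix $\Lambda$ is diagonal. Its entry $\Lambda_c$ is $1$ in the last block and $1+m\gamma^2\le2m^2$ elsewhere.

For a large absolute constant $C_0$, with probability at least $1-1/d$, the following hold for all coordinates $c,c'$, all $w\in[-1,1]^d$ and all $\|\lambda\|_\infty\le m^{-20}$:
$$
\begin{gathered}
\big|(K^\top K/N-\Lambda)_{cc'}\big|\le m^{-11},\qquad \frac1N\sum_i|k_{ic}|\le3m^2,\\
\Big|\frac1N\sum_ik_{ic}\psi_i(k_i^\top w-\lambda_i)-b_c(w)\Big|\le m^{-8}.
\end{gathered}\tag{6}
$$

To prove this, note that the keys with $k_{ic}\ne0$ are supported on three consecutive blocks. Take a grid of mesh $m^{-20}$ on those $3m$ coordinates, with $\exp(O(m\log m))$ points. Replacing $(w,\lambda_i)$ by $(\bar w,0)$, for a nearest grid point $\bar w$, moves the argument of $\psi_i$ by at most $\epsilon_i=m^{-20}(1+\|k_i\|_1)$. It changes $\psi_i$ by at most
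$$B_i=\epsilon_i+\mathbf 1\{\operatorname{dist}(\phi_i+k_i^\top\bar w,\tfrac12\mathbb Z)\le\epsilon_i\}.$$
The phase is uniform, so $d\,\mathbb E[|k_{ic}|B_i]\le5d\,\mathbb E[|k_{ic}|\epsilon_i]=O(m^{-17})$.

It remains to control the sums of $k_{ic}k_{ic'}$, $|k_{ic}|$, $k_{ic}\psi_i(k_i^\top\bar w)$ and $|k_{ic}|B_i$. Each summand vanishes unless the head lies in a fixed set of probability at most $(m+1)/d$. Given the head, it is subexponential with norm $m^{O(1)}$. By Bernstein's inequality, a deviation of $Nm^{-11}$ has probability at most $2\exp(-N/m^{O(1)})$. A union bound over coordinates and grid points proves (6).

**The population drift.** For $|x|\le\frac12$,
$$\Psi(x):=\mathbb E_\phi\big(g(\phi+x)-g(\phi)\big)^2=x^2-\tfrac43|x|^3 .$$
Indeed, a kink lies between the two arguments with probability $2|x|$, and the conditional mean square is then $x^2/3$. Thus $\Psi''=2-8g$ everywhere.

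Let $\Psi_\omega$ be the Gaussian smoothing of $\Psi$. Put $\delta=w-u$, write $\delta_t$ for its $t$-th block, and set $\omega_t^2=\sigma^2+\gamma^2\|\delta_t\|^2$ with $\omega_0=\sigma$. Then
$$b(w)=-\nabla\,\tfrac12\sum_{t,j}\Psi_{\omega_{t-1}}(\delta_{t,j}).$$
For $c$ in block $t$ this gives $b_c(w)=-(\alpha_c+\beta_t)\delta_c$, where
$$\alpha_c=\int_0^1\big(1-4g_{\omega_{t-1}}(x\delta_c)\big)\,dx,\qquad\beta_t=\gamma^2\sum_j\big(1-4g_{\omega_t}(\delta_{t+1,j})\big),\qquad\beta_L=0 .$$

The function $g_\omega$ is even and 1-Lipschitz, with $g_\omega(\frac14)=\frac14$ and $g_\omega\le g+\omega$. It is nondecreasing on $[0,\frac12]$, by the maximum principle for the heat equation applied to its derivative. Its mean on that interval is $\frac14$. Its Fourier series gives $|1-4g_\omega|\le\exp(-2\pi^2\omega^2)$.

Consequently, whenever $\|\delta\|_\infty\le\frac14+m^{-3}$:

1. $0\le\alpha_c\le1$ and $-4/m\le\beta_t\le\Lambda_c-1$.
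2. If $|\delta_c|>\frac18$, then $\omega_t>\gamma/8$, so $|\beta_t|\le m^{-7}$.
3. If $\|\delta_{t-1}\|_\infty\le m^{-2}$ or $t=1$, then $\omega_{t-1}\le\frac1{25}$, so $\alpha_c\ge1-2|\delta_c|-4\omega_{t-1}\ge0.24$.

**A scalar recursion.** Put $\kappa=\mu/N=m^{-3}$ and $\tau_c=1/(\Lambda_c+\kappa)$. The matrix $E=K^\top K/N-\Lambda$ has at most $3m$ nonzero entries per row, so $\|E\|_{\infty\to\infty}\le3m^{-10}$. By (5) and (6),
$$(\Lambda+\kappa I+E)(w^+-w)=\tfrac23b(w)-\kappa w+O(m^{-8})$$
in the sup norm. The right side is $O(m^2)$, and hence so is $w^+-w$. Moving the term in $E$ to the right gives
$$\delta_c^+=\Big(1-\tau_c\big[\tfrac23(\alpha_c+\beta_t)+\kappa\big]\Big)\delta_c+\tau_c\big(-\kappa u_c+O(m^{-8})\big).\tag{7}$$
By fact 1, the coefficient of $\delta_c$ is nonnegative.

**Confinement.** The bound $\|\delta\|_\infty\le\frac14+m^{-3}$ holds initially, and we show that it is preserved. If $|\delta_c|\le\frac18$, fact 1 and (7) give $|\delta_c^+|\le\frac18+O(1/m)$. Otherwise facts 1 and 2 give
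$$|\delta_c^+|\le(1-\tau_c\kappa)(\tfrac14+m^{-3})+\tau_c\big(\tfrac\kappa4+O(m^{-7})\big)\le\tfrac14+m^{-3},$$
because $\kappa m^{-3}=m^{-6}$. In particular $w$ stays in $[-1,1]^d$, where (6) applies.

**Progress.** Suppose the hypothesis of fact 3 holds from some iteration on. Then $\frac23(\alpha_c+\beta_t)\ge\frac18$ in block $t$, and (7) gives
$$|\delta_c^+|\le(1-\tau_c/8)|\delta_c|+\tau_c\kappa .$$
After $O(m\gamma^2\log m)$ further iterations, $\|\delta_t\|_\infty\le9\kappa\le m^{-2}$ holds permanently. Induction over the $L$ blocks gives the iteration count. Since $g_\sigma$ is 1-Lipschitz, the excess squared error is at most $\mathbb E(k^\top\delta)^2\le2/m^2$. Dividing by $\mathrm{Var}(y)=1/48$ completes the proof. ∎

### A.6 Theorem 3(b)

We construct an encoding and apply Lemma 4.

**Linearizing the circuit modulo 1.** Let $W=\lfloor\sqrt m\rfloor$. We give block $t$ Boolean features $f_{t,1}(x),\dots,f_{t,W}(x)$. Those of block 1 are input bits or constants. Those of later blocks satisfy
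$$\tfrac12f_{t,p}(x)\equiv\sum_{p'}c_{t,p,p'}f_{t-1,p'}(x)\pmod1\tag{8}$$
for fixed real coefficients.

Copying and XOR have this form, with coefficients $\frac12$. Given the features $1,f,f'$ and $f\oplus f'$, so does NAND, because
$$\tfrac12(1-ff')=\tfrac12-\tfrac14\big(f+f'-(f\oplus f')\big).$$
Two blocks therefore simulate one layer of $C$. After $o(L)$ blocks we have $f_{t,1}=C(x)$, and we copy this feature through all remaining blocks.

**The tasks.** In each block choose disjoint groups $S_1,\dots,S_W$ of size $m'+1=\lfloor m/W\rfloor$, each with one *pivot* coordinate. Let $p(j)$ be the group of $j$. Put $z_{t,j}=1$ at pivots and $z_{t,j}=0$ outside the groups, where $p(j)$ is arbitrary. Draw the remaining $z_{t,j}$ uniformly from $\{0,1\}$. With uniform signs $R_{t,j}$, define
$$u_{t,j}(x)=\tfrac14R_{t,j}(-1)^{z_{t,j}f_{t,p(j)}(x)}=\tfrac14R_{t,j}-\tfrac12R_{t,j}z_{t,j}f_{t,p(j)}(x).$$
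For fixed $x$, the task $u(x)$ is uniform on $\{\pm\frac14\}^d$ and independent of $z$.

**The encoding.** Draw heads and phases as the base does. An example with head in block 1 gets its true label under $u(x)$, which depends on at most one input bit.

For a head $(t,j)$ with $t\ge2$, first choose the residues $\theta_l=\xi_l/2\bmod1$ on block $t-1$. They are uniform away from the pivots. The pivot of $S_p$ is chosen so that
$$\sum_{l\in S_p}z_{t-1,l}R_{t-1,l}\,\theta_l\equiv T_p+\chi_p\pmod 1,\qquad T_p=z_{t,j}\,c_{t,p(j),p},\tag{9}$$
where the $\chi_p\sim\mathcal N(0,m'^{-2c})$ are independent and $c$ is a large constant. Then draw each $\xi_l$ from $\mathcal N(0,\gamma^2)$ conditioned on its residue. By (8) and (9), for every $x$,
$$k^\top u(x)\equiv\tfrac14k^\top R-\sum_pf_{t-1,p}(x)\chi_p\pmod1 .$$
The label is $g(\phi+\frac14k^\top R+e)$, which does not depend on $x$.

Generate the query in the same way, with $\frac12$ added to $T_1$, and let $Y$ be its label minus $\frac14$. Except with probability $o(1)$ its head lies in a block $t$ with $f_{t-1,1}=C$; in the exceptional case use any fixed query and $Y=0$. The right side of the last congruence then gains the term $-C(x)/2$. Since $g(s-\frac12)-\frac14=-(g(s)-\frac14)$, this term multiplies the centered label by $(-1)^{C(x)}$. Property (E1) holds by construction.

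**Indistinguishability.** Fix $x$. First replace the context labels and $(-1)^{C(x)}Y$ by the true labels and true centered label under $u(x)$. This shifts each Gaussian $e$ by at most $\sum_p|\chi_p|$. The total variation cost is $O(nWm'^{-c}/\sigma)$, which is $o(1)$ for large $c$ because $d=m'^{O(1)}$.

Next we remove $R$ from the description. For $l\in S_p$,
$$z_{t-1,l}R_{t-1,l}=(-1)^{f_{t-1,p}(x)}\,z_{t-1,l}\cdot4u_{t-1,l}(x).$$
Put $a_l=4u_{t-1,l}(x)\theta_l$, which is $\pm\theta_l$ with a sign determined by $u(x)$. Equation (9) then says that the non-pivot $a_l$ are uniform and
$$a_{\text{pivot}}\equiv(-1)^{f_{t-1,p}(x)}T_p-\Big(\sum_{l\text{ non-pivot}}z_{t-1,l}\,a_l+\chi\Big),$$
where $\chi$ has the law of $\chi_p$. The bracket, together with the non-pivot $a_l$, is an LWE sample for the secret of group $S_p$.

Replace these samples by uniform ones, one group at a time, in the order of blocks $1,\dots,L-1$. When we reach block $t$, the keys with heads in block $t$ already have uniform residues, whatever their targets were. Hence the secrets of block $t$ occur only in their own LWE samples. Everything else can be simulated from $x$, $u(x)$ and independently drawn secrets. By (LWE), each of the at most $LW$ replacements costs advantage $d^{-\omega(1)}$.

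All residues are now uniform. The residue of a true $\mathcal N(0,\gamma^2)$ entry is within $O(\exp(-\pi^2\gamma^2/2))=d^{-\omega(1)}$ of uniform in total variation, by its Fourier series. The final distribution is thus within $o(1)$ of the true one, which proves (E2).

For the last assertion of the theorem, a circuit with $S$ wires can be layered with width and depth $O(S)$. It fits the stated bounds for some $d=S^{O(1)}$. ∎
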